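\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\AEXP}{\mathrm{AEXP}_{\mathrm{pol}}}
\newcommand{\Step}{\mathrm{Step}}

\title{Limit-sure winning with small memory in partially observable stochastic games has the complexity of linear real arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is NP-complete to decide whether a POMDP can be won with probability arbitrarily close to $1$ using a fixed amount of memory. We settle the corresponding question for any number of competing agents. In our games, $k$ partially informed agents commit one after another to randomized policies with given memory bounds, and alternately maximize and minimize a parity or limit-average payoff. For fixed $k$ and memory bounds in unary, deciding whether the value is $1$ and approximating it to polynomially many bits are $\Sigma_k^p$-complete. When $k$ is part of the input, both problems are complete for alternating exponential time with polynomially many alternations. This holds even for reachability and blind memoryless agents with two actions, although almost-sure winning for memoryless agents is only PSPACE-complete. Near-optimal play can require triply exponentially small probabilities.

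The two problems are linked by a gap theorem: a value below $1$ cannot be very close to $1$. For a POMDP with a reachability objective, it implies that the memory needed for failure probability $\eps$ is either bounded or $\Omega(\log(1/\eps))$.
\end{abstract}

\section{Introduction}

\paragraph{POMDPs and partially observable games.}
A partially observable Markov decision process (POMDP) describes an agent who controls a random system while seeing only part of its state. Several agents, each with its own observations, give a partially observable stochastic game. For unrestricted policies, one agent already suffices for undecidability: the reachability value cannot be approximated~\cite{MHC03}, and one cannot decide whether it equals $1$~\cite{GO10}. It is therefore common to bound the memory of the policies.

\paragraph{Objectives and computational problems.}
We consider parity objectives, which include reachability, and limit-average payoffs in $[0,1]$. If $f$ is the expected payoff and $x_i$ ranges over the policies of agent $i$ with a given memory bound, the value is
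\[
\val=\sup_{x_1}\,\inf_{x_2}\,\sup_{x_3}\cdots f(x_1,\dots,x_k).
\]
The \emph{almost-sure} problem asks whether the maximizing agents can secure payoff $1$. The \emph{limit-sure} problem asks whether $\val=1$. The \emph{approximation} problem asks for $\val$ up to a given error.

\paragraph{Significance of alternation.}
Two agents model a controller facing an attacker who knows its design but has limited sensors and memory. A third agent models a defence installed once the attack is known. Longer sequences of quantifiers over policies occur in logics of strategic ability~\cite{AKMMR19}. The standard way to decide such questions is a translation to the first-order theory of the reals. That translation gives no bound in the polynomial hierarchy, even for two agents.

\paragraph{Previous results.}
For one agent with small memory, almost-sure reachability is NP-complete~\cite{CCD16}, and exact threshold questions are complete for the existential theory of the reals~\cite{JKPW21}. Asadi, Chatterjee, Saona and Shafiee~\cite{ACSS24} proved that limit-sure winning is NP-complete, for reachability and for parity. Their witnesses are \emph{rank policies}, which play each action with probability proportional to a power of $\eps$. Thus, for one agent, passing from almost-sure to limit-sure winning costs nothing. We ask whether this survives alternation, and what happens when the memory may grow with the accuracy.

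\paragraph{Our contributions.}
Table~\ref{tab} summarizes Theorem~\ref{thm:main}. Here $\AEXP$ is alternating exponential time with polynomially many alternations, a class that contains NEXP. The last two rows match the complexity of the theory of $(\mathbb R,+,<)$, both for a fixed number of quantifier blocks~\cite{Son85} and in general~\cite{Ber80}. Almost-sure and limit-sure winning have the same complexity at every fixed level, but unbounded alternation takes the first to PSPACE and the second to $\AEXP$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Problem & One agent & $k$ agents, $k$ fixed & $k$ in the input\\
\hline\hline
Almost-sure & NP~\cite{CCD16} & $\Sigma_k^p$ & PSPACE (memoryless)\\
\hline
Limit-sure & NP~\cite{ACSS24} & $\boldsymbol{\Sigma_k^p}$ & $\mathbf{AEXP_{pol}}$\\
\hline
Approximation & NP & $\boldsymbol{\Sigma_k^p}$ & $\mathbf{AEXP_{pol}}$\\
\hline
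\end{tabular}
\caption{Each problem is complete for the class shown. Memory bounds are part of the input, in unary. The main results are in bold.}
\label{tab}
\end{table}

We prove three further results.
\begin{itemize}
\item There are games with $O(j)$ states and memoryless agents, and value $1$, in which the first agent needs a positive probability of at most $2^{-2^{2^j}}$ to secure payoff $2/3$ (Corollary~\ref{cor:patience}).
\item In every POMDP with a reachability objective, the optimal failure probability with $m$ memory states is either $0$ or at least $c^m$, where $c>0$ depends only on the POMDP. So sublogarithmic memory is no better than constant memory, while it is undecidable whether logarithmic memory suffices (Theorem~\ref{thm:memory}).
\item If quantified memoryless policies may be reused in several plays, approximation is $\AEXP$-complete on one fixed, fully observable game with three states (Corollary~\ref{cor:formulas}).
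\end{itemize}

\paragraph{Technical contributions.}
Two ideas are central. The first is that raising all probabilities of a policy to a common power permutes the policies of each agent. It therefore commutes with every sequence of suprema and infima. This gives a gap theorem (Theorem~\ref{thm:gap}), which reduces limit-sure winning to approximation. The second is that the rank of an action can serve as a real variable, and that one rank can store an exponentially long bit string. Games can compare ranks only up to a margin, so the known lower bound for linear arithmetic does not apply directly. We prove hardness for a fragment without negation, using different encodings for the two sides.

Several ingredients are borrowed. The approximation algorithm extends the use of floating-point policies and quantifier elimination by Frederiksen and Miltersen~\cite{FM13} from two fully informed agents to our setting. Stability under multiplicative perturbations appears in~\cite{Sol03}. Replacing sums by maxima is the usual passage to tropical geometry~\cite{Vir01}. Formulas that halve a long computation go back to Fischer and Rabin~\cite{FR74}.

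\paragraph{Related works.}
For two fully informed agents, near-optimal play can require doubly exponentially small probabilities~\cite{HKM09}, and a recent preprint approximates the value in polynomial time~\cite{CSG26}. For a team without shared randomness that faces a single opponent in a fully observable game, limit-sure reachability is NP-complete~\cite{BHMST26}. Bounded-memory policies in robust multi-agent systems are studied in~\cite{BKMM26}. Hardness for NP and $\Sigma_2^p$ is classical in finite games with imperfect recall~\cite{KM92}, and our lower bound for fixed $k$ is in the same spirit. Hellman and Cover~\cite{HC70} proved an exponential lower bound on the error of $m$-state tests between two hypotheses with bounded likelihood ratio. Theorem~\ref{thm:memory} gives a bound of this form for every POMDP in which $m$ states are not limit-sure winning.

\section{Preliminaries}

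\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and $\logit(y)=\ln(y/(1-y))\in[-\infty,\infty]$ for $y\in[0,1]$.

\paragraph{Games.}
A game with $k$ agents has a finite set of states $S$ and an initial state $s_0$. Agent $i$ has finite sets $A_i$ of actions and $Z_i$ of observations, and an observation function $o_i\colon S\to Z_i$. Every state has a set of \emph{active} agents. For each state and each tuple of actions of its active agents, the input lists a rational distribution over successor states. The actions of the other agents have no effect. A game is \emph{turn-based} if every state has at most one active agent. Agent $i$ is \emph{blind} if $|Z_i|=1$. A POMDP is a game with one agent.

\paragraph{Policies with memory.}
A policy of agent $i$ with memory $m_i$ assigns to each pair in $[m_i]\times Z_i$ a distribution over \emph{moves}. A move is an element of $A_i\times[m_i]$, that is, an action and a next memory state. The initial memory state is $1$, and agents randomize independently. A policy is \emph{memoryless} if $m_i=1$. Its probabilities are its \emph{entries}, and its \emph{support} records which entries are positive.

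In~\cite{ACSS24}, the next memory state must be determined by the current one, the observation and the action. This is a condition on the support, and all our results hold with or without it. We write $X_i$ for the set of policies of agent $i$.

\paragraph{Payoffs.}
A parity objective assigns priorities to states, and pays $1$ if the least priority seen infinitely often is even and $0$ otherwise. Reaching an absorbing target $\top$ is a special case. A limit-average objective assigns rational rewards in $[0,1]$ to states, and pays the limit inferior of their averages. The expected payoff of a profile $x=(x_1,\dots,x_k)$ is $f(x)$.

\paragraph{Value.}
Odd agents maximize and even agents minimize. Put $V_{k+1}=f$. Let $V_i(x_1,\dots,x_{i-1})$ be the supremum (for odd $i$) or the infimum (for even $i$) of $V_{i+1}(x_1,\dots,x_i)$ over $x_i\in X_i$. The value is $\val=V_1$. So each agent knows the earlier policies, but not their random outcomes. Other orders of maximizers and minimizers are obtained by inserting agents that are never active.

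\paragraph{Problems under bounded memory.}
The input contains a game, an objective and the bounds $m_i$ in unary.
\begin{itemize}
\item \emph{Almost-sure:} does $\exists x_1\forall x_2\exists x_3\cdots f(x)=1$ hold?
\item \emph{Limit-sure:} is $\val=1$?
\item \emph{Approximation:} given also a rational $\theta$ and an integer $b$ in unary, distinguish $\val\ge\theta+2^{-b}$ from $\val\le\theta-2^{-b}$.
\end{itemize}
The last problem belongs to a class if some language in that class separates the two cases. The class $\AEXP$ consists of the languages decided by alternating Turing machines in time $2^{\mathrm{poly}}$ with polynomially many alternations. It is closed under complement and lies between NEXP and EXPSPACE.

\paragraph{Parameters.}
A profile induces a Markov chain on $S\times[m_1]\times\dots\times[m_k]$, which has $N=|S|m_1\cdots m_k$ states. Let $g$ bound the number of positive entries in any one distribution of an allowed policy. We may always take $g=\max_i m_i|A_i|$. Let $p$ be the least positive number among the transition probabilities and, for limit-average objectives, the rewards $r(s)$ and their complements $1-r(s)$. Put
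\[
C=2N\ln\bigl(2g^k|S|/p\bigr).
\]

\section{Computational Complexity}

We begin with an example whose gadgets are reused in the lower bound.

\begin{example}[Ranks as variables]\label{ex}
All agents are blind and memoryless. Agent $1$ has actions \emph{go} and \emph{wait}, and plays \emph{go} with probability $\eps$. Every other agent $i$ has actions \emph{ask} and \emph{skip}, and plays \emph{ask} with probability $y_i$.

A \emph{test} is a gadget with two exits, pass and fail. In the test $E_*$, agent $1$ acts, and the test passes if it plays \emph{go}. In the test $E_i$, agent $i$ acts: \emph{skip} passes at once, and \emph{ask} passes if a subsequent run of $E_*$ passes. So $E_i$ passes with probability $1-y_i+y_i\eps$. For $0<\eps<1$ we write this number as $\eps^{z_i}$. The map $y_i\mapsto z_i$ is a bijection of $[0,1]$, so agent $i$ is choosing an exponent.

A \emph{race} of one sequence of tests against another works as follows. A fair coin selects a sequence, and its tests are run. If all pass, the play moves to $\top$ for the first sequence, and to an absorbing state $\bot$ for the second. If one fails, the race restarts. If the sequences pass with probabilities $w$ and $l$, not both zero, then $\top$ is reached with probability $w/(w+l)$.

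Now take three agents. The initial state loops until agent $1$ plays \emph{go}. A fair coin then starts the race of $(E_3,E_3)$ against $(E_2,E_2,E_*)$, or the race of $(E_2,E_2)$ against $(E_3,E_3,E_*)$. By choosing $z_3=z_2$, agent $3$ secures $1/(1+\eps)$, so the value is $1$. The game is not almost-sure winning, since $\top$ is unreachable for $\eps=0$ and $\bot$ is reachable for $\eps>0$. \qed
\end{example}

\paragraph{Main novelty of several agents versus one.}
A single agent can fix all its ranks in advance. In Example~\ref{ex}, agent $3$ must instead adapt its exponent to that of agent $2$. With many agents, such dependencies can force the exponents to be specified to exponentially many bits.

\begin{theorem}\label{thm:main}
Consider parity or limit-average objectives, with memory bounds in unary.
\begin{enumerate}
\item For every fixed $k\ge1$, the almost-sure, limit-sure and approximation problems are $\Sigma_k^p$-complete.
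\item If $k$ is part of the input, the limit-sure and approximation problems are $\AEXP$-complete. The almost-sure problem for memoryless agents is PSPACE-complete.
\end{enumerate}
All lower bounds hold for turn-based reachability games with memoryless agents that have two actions, and whose value is either $1$ or at most $1/2$. In item~2 the agents can also be taken to be blind.
\end{theorem}

We recall the tools, prove the upper and the lower bounds, and then turn to extensions.

\subsection{Previous Concepts}

\paragraph{Forests.}
A \emph{forest} of a finite Markov chain selects one root in each recurrent class and one outgoing transition at every other state, without creating a cycle. Its weight is the product of the probabilities of these transitions. Every state leads to a unique root.

\begin{fact}[Markov chain tree theorem~\cite{LR86}]\label{fact:tree}
The expected long-run frequency of a state $t$, starting from $u$, is the total weight of the forests in which $u$ leads to the root $t$, divided by the total weight of all forests.
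\end{fact}

\paragraph{State elimination.}
Given the transition graph, these frequencies can be computed from the positive transition probabilities with polynomially many additions, multiplications and divisions, and no subtraction. For stationary distributions this is the algorithm of~\cite{GTH85}. For absorption probabilities, one removes each transient state $w$ other than the initial one, adding $q(u,w)q(w,v)/\sum_{v'\ne w}q(w,v')$ to each remaining probability $q(u,v)$.

\paragraph{Quantifier elimination.}
We need only the following size bound.

\begin{fact}[{\cite[Theorem 14.16]{BPR06}}]\label{fact:qe}
There is a constant $c$ with the following property. Consider a prenex formula over the reals with one free variable and at most $k$ blocks of at most $n$ quantified variables each. Suppose its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\tau\,d^{\,(cn)^{k+1}}$ bits.
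\end{fact}

\paragraph{Quantified Boolean functions.}
A \emph{second-order Boolean sentence} is a prenex sentence whose variables range over functions $F\colon\{0,1\}^{\ell}\to\{0,1\}$, each with its own arity $\ell\ge0$. Its matrix is built with $\wedge$ and $\vee$ from literals $F(c_0,\dots,c_{\ell-1})=d$, where the $c_j$ are variables of arity $0$ and $d\in\{0,1\}$.

\begin{fact}[\cite{Luc16,HKLV16}]\label{fact:so}
Truth of second-order Boolean sentences is $\AEXP$-complete under polynomial-time reductions.
\end{fact}

This is the Cook--Levin construction: one function encodes the computation table of each alternation phase, and Boolean quantifiers express its local correctness. If all arities are $0$, we obtain quantified Boolean formulas. Their truth is PSPACE-complete, and $\Sigma_k^p$-complete for $k$ blocks beginning with $\exists$.

\subsection{Upper Bound}

The argument has four steps.
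\begin{enumerate}
\item The payoff is a ratio of polynomials with positive coefficients (Lemma~\ref{lem:ratio}).
\item A value below $1$ is bounded away from $1$ (Theorem~\ref{thm:gap}).
\item Every agent has a near-optimal floating-point reply (Lemma~\ref{lem:float}).
\item Floating-point profiles can be evaluated efficiently (Lemma~\ref{lem:eval}).
\end{enumerate}

\begin{lemma}\label{lem:ratio}
Fix the supports of all policies. There are polynomials $W$ and $L$ in the positive entries such that $f=W/(W+L)$. Each is a sum of at most $(2g^k|S|)^N$ terms. Each term is a monomial of degree at most $kN$ with a coefficient in $[p^{2N},1]$. The monomials that occur depend on the transition probabilities, the rewards and the complements of the rewards only through which of these numbers are positive.
\end{lemma}

\begin{proof}
The supports determine the graph of the induced chain and its recurrent classes. For a recurrent state $t$, let $r(t)$ be its reward. For a parity objective, let $r(t)$ be $1$ if the least priority in the class of $t$ is even, and $0$ otherwise. In both cases $f$ is the sum over $t$ of $r(t)$ times the long-run frequency of $t$.

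Let $W$ be the sum over all forests of the weight times $r(t)$, where $t$ is the root reached from the initial state. Define $L$ in the same way with $1-r(t)$. Fact~\ref{fact:tree} gives $f=W/(W+L)$.

Expand each transition probability as a sum over joint moves, and discard zero terms. A term now specifies, for each of the $N$ states, either that it is a root, or a joint move and a next state in $S$. So there are at most $(g^k|S|+1)^N$ terms. Each is a product of at most $kN$ entries and at most $N+1$ numbers in $[p,1]$.
\end{proof}

\begin{corollary}\label{cor:lip}
Let $x_i$ and $x_i'$ have the same support, with corresponding entries within a factor $e^\eta$. Replacing $x_i$ by $x_i'$ changes $\logit V_{i+1}$ by at most $2kN\eta$, and changes $V_{i+1}$ by at most $kN\eta/2$.
\end{corollary}

\begin{proof}
For all choices of the other policies, $W$ and $L$ change by a factor of at most $e^{kN\eta}$. This proves the first bound for $\logit f=\ln(W/L)$, and suprema and infima preserve it. The inverse of $\logit$ is $1/4$-Lipschitz.
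\end{proof}

\begin{theorem}[Gap theorem]\label{thm:gap}
Either $\val=0$, or $\val=1$, or
\[
\tfrac12e^{-C}\le\val\le1-\tfrac12e^{-C}.
\]
Which case holds depends on the transition probabilities, the rewards and their complements only through which of them are positive. The same is true if each $X_i$ is replaced by a nonempty subset defined by a condition on supports.
\end{theorem}

\begin{proof}[Proof sketch]
Up to an error of $C$, the log-odds of winning are the log-ratio of the largest monomials of $W$ and $L$. Raising every policy to the power $t$ multiplies this quantity by $t$ and permutes the policies. Its value under the alternating quantifiers is therefore zero or infinite.
\end{proof}

\begin{proof}
For a profile $x$, let $\hat x$ be obtained by dividing each distribution by its largest entry. Entrywise, $\hat x/g\le x\le\hat x$. Let $\hat W(x)$ be the largest value at $\hat x$ of a monomial of $W$, without its coefficient, and let it be $0$ if $W$ has no terms. Define $\hat L(x)$ in the same way. By Lemma~\ref{lem:ratio},
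\[
p^{2N}g^{-kN}\,\hat W(x)\le W(x)\le(2g^k|S|)^N\,\hat W(x),
\]
and likewise for $L$. At least one of $W$ and $L$ has a term, so $T(x)=\ln(\hat W(x)/\hat L(x))\in[-\infty,\infty]$ is well defined. The ratio of the two constants above is at most $e^C$. Hence
\begin{equation}\label{eq:trop}
T(x)-C\le\logit f(x)\le T(x)+C .
\end{equation}
Put $T^*=\sup_{x_1}\inf_{x_2}\cdots T(x)$. Since $\logit$ is an increasing homeomorphism from $[0,1]$ to $[-\infty,\infty]$, we obtain $T^*-C\le\logit\val\le T^*+C$.

For $t>0$, let $x_i^{[t]}$ be obtained by raising all entries of $x_i$ to the power $t$ and renormalizing each distribution. This map preserves supports. It is a bijection of $X_i$, with inverse given by the power $1/t$. Applied to all agents, it replaces $\hat x$ by $\hat x^t$, so $T(x^{[t]})=t\,T(x)$. Changing variables in every supremum and infimum gives $T^*=t\,T^*$ for all $t>0$. Therefore $T^*\in\{-\infty,0,\infty\}$.

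These three cases give $\val=0$, $|\logit\val|\le C$ and $\val=1$, respectively. In the middle case, both $\val$ and $1-\val$ are at least $1/(1+e^C)\ge e^{-C}/2$. Finally, $T$ depends only on which monomials occur.
\end{proof}

\paragraph{Floating-point policies.}
Fix an accuracy $2^{-b}$. Let $n$ be the sum of $b$, the input length and $|S|\prod_i m_i^2|A_i||Z_i|$. For fixed $k$, the number $n$ is polynomial in $b$ and the input length. In general it is at most $b$ plus an exponential function of the input length. Put
\[
\zeta=2^{-b}/(2k),\qquad \beta=b+\lceil\log_2(k^2N)\rceil+3 .
\]
Let $X_i(h)$ be the finite set of policies in $X_i$ obtained by normalizing weights that are $0$ or of the form $M2^{-e}$, with integers $1\le M<2^\beta$ and $0\le e<2^h$. Such a policy is described by $n^{O(1)}(h+1)$ bits.

\begin{lemma}\label{lem:float}
One can compute integers $h_1\le\dots\le h_k=n^{O(k)}$ with the following property. For every $i$ and all $x_j\in X_j(h_j)$ with $j<i$, some $x_i\in X_i(h_i)$ satisfies
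\[
|V_{i+1}(x_1,\dots,x_i)-V_i(x_1,\dots,x_{i-1})|\le\zeta .
\]
\end{lemma}

\begin{proof}
Put $h_0=0$. We treat odd $i$; for even $i$, reverse the comparisons of payoffs and exchange the roles of the later agents. Fix $x_1,\dots,x_{i-1}$, and choose a rational $\vartheta$ with $O(n)$ bits such that $V_i-\zeta/2\le\vartheta<V_i$.

Let $\Theta(t)$ say that $t>0$ and that there is a policy $x_i\in X_i$, with all positive entries at least $t$, for which
\begin{equation}\label{eq:sentence}
\forall x_{i+1}\,\exists x_{i+2}\cdots\ f(x)>\vartheta .
\end{equation}
By induction on the quantifiers, $V_{i+1}(x_1,\dots,x_i)>\vartheta$ implies \eqref{eq:sentence}, and \eqref{eq:sentence} implies $V_{i+1}(x_1,\dots,x_i)\ge\vartheta$. Hence $\Theta(t)$ holds for some $t>0$. The set of such $t$ is an interval from $0$ to some $t^*\le1$.

The condition $f(x)>\vartheta$ is a disjunction, over all supports, of the description of the support together with the inequality $W>\vartheta(W+L)$. Substitute the fixed policies and clear denominators. By Lemma~\ref{lem:ratio} and its proof, the resulting polynomials have degree at most $n^2$ and coefficients of $n^{O(1)}2^{h_{i-1}}$ bits. There are at most $k$ blocks of at most $n$ variables. By Fact~\ref{fact:qe}, $\Theta$ is equivalent to a quantifier-free formula whose coefficients have at most $\tau=2^{h_{i-1}+n^{O(k)}}$ bits.

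The truth value of this formula changes at $t^*$, so $t^*$ is a root of one of its nonzero polynomials. Cauchy's bound gives $t^*\ge2^{-\tau-1}$. Thus some $x_i$ has $V_{i+1}\ge V_i-\zeta/2$ and all positive entries at least $2^{-\tau-2}$.

Truncate these entries to $\beta$ significant bits and renormalize. The support is unchanged, and each entry changes by a factor of at most $1+2^{1-\beta}$. By Corollary~\ref{cor:lip}, the further loss is at most $kN2^{-\beta}\le\zeta/2$. The exponents are at most $\tau+2+\beta$, so we may take $h_i=h_{i-1}+n^{O(k)}$.
\end{proof}

\begin{lemma}\label{lem:eval}
Given $x_i\in X_i(h)$ for all $i$, the payoff $f(x)$ can be computed to within $2^{-b}/4$ in time polynomial in $n$ and $h$.
\end{lemma}

\begin{proof}
The supports determine the recurrent classes and whether $f(x)=0$. If $f(x)>0$, state elimination gives a circuit that computes $f(x)$ from the positive weights and input numbers. It has $s=n^{O(1)}$ gates, each adding, multiplying or dividing two positive numbers.

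Evaluate this circuit in floating point with $\beta'$ significant bits. If the logarithms of both arguments of a gate have error at most $\eta$, the logarithm of its output has error at most $2\eta+O(2^{-\beta'})$. So the final relative error is $O(2^{s-\beta'})$, and $\beta'=s+b+O(1)$ suffices. The length of the exponents grows by $O(1)$ bits per gate.
\end{proof}

\begin{proposition}\label{prop:upper}
The upper bounds of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
For approximation, an alternating machine guesses $x_i\in X_i(h_i)$ for $i=1,\dots,k$, existentially for odd $i$ and universally for even $i$. An invalid string stands for a fixed policy in $X_i(h_i)$. The machine evaluates $f(x)$ by Lemma~\ref{lem:eval}, and accepts if the result is at least $\theta$.

By Lemma~\ref{lem:float} and backward induction, restricting the agents to these finite sets changes the value by at most $k\zeta=2^{-b}/2$. So the machine is correct in both promised cases. It uses $k$ quantifier blocks and time $n^{O(k)}$. This is polynomial for fixed $k$, and $2^{\mathrm{poly}}$ in general.

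For limit-sure winning, take an integer $b\ge2C+2$ with $b=O(C)$, and put $\theta=1-2^{-b}$. By Theorem~\ref{thm:gap}, either $\val=1=\theta+2^{-b}$ or $\val\le\theta-2^{-b}$. The number $C$ is polynomial in the input length for fixed $k$, and at most exponential in general. So the same machine gives the same bounds.

For almost-sure winning, whether $f(x)=1$ depends only on the supports. It is checked by inspecting the reachable recurrent classes, which takes polynomial time if $k$ is fixed or all agents are memoryless. Guessing the supports alternately gives $\Sigma_k^p$ and PSPACE, respectively.
\end{proof}

\subsection{Lower Bound}

We first treat a fixed number of agents. Here ranks play no role.

\begin{lemma}\label{lem:qbf}
From a quantified Boolean formula with $k$ blocks beginning with $\exists$, one can construct in polynomial time a turn-based reachability game with $k$ memoryless two-action agents. If the formula is true, the game is almost-sure winning. Otherwise its value is at most $1/2$.
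\end{lemma}

\begin{proof}
Let the matrix $\varphi$ be in negation normal form. Agent $i$ has one observation for each variable of block $i$, and its actions are the two truth values. To \emph{sample} a variable is to let its owner act under the corresponding observation.

We define a test for each subformula. For a literal, sample its variable and pass if the outcome satisfies the literal. For a conjunction, run both tests and pass if both pass. For a disjunction, run one of the two tests, chosen by a fair coin.

The game proceeds in rounds. Each round selects uniformly either $\varphi$ or one of the existential variables. If $\varphi$ is selected, its test is run, and passing leads to $\top$. If a variable is selected, it is sampled twice, and different outcomes lead to $\bot$. In all other cases a new round begins.

Round each policy to its more likely truth values, breaking ties arbitrarily. If the formula is true, the maximizers answer the rounded choices of the minimizers deterministically, so as to make $\varphi$ true. Then $\bot$ is unreachable. Every true literal passes with probability at least $1/2$, so $\varphi$ passes with positive probability. Hence $\top$ is reached almost surely.

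If the formula is false, the minimizers answer deterministically so as to make $\varphi$ false under the rounded assignment. Let $\eta\le1/2$ be the largest probability with which an existential variable differs from its rounded value. By induction, each false subformula passes with probability at most $\eta$. Some variable gives two different samples with probability $2\eta(1-\eta)\ge\eta$. So in each round $\bot$ is at least as likely as $\top$, and the payoff is at most $1/2$.
\end{proof}

When $k$ is unbounded we may assume that each block has one variable, and the agents are then blind. The exponential-time lower bound uses the following intermediate problem.

\paragraph{Positive linear sentences.}
A \emph{positive linear formula} is built from atoms $\lambda(z)\le0$ using $\wedge$, $\vee$ and quantifiers over $[0,1]$. Here $\lambda$ is affine with integer coefficients. Counting the constant term, we require that its positive coefficients sum to at most $3$ and its negative coefficients to at least $-3$. An equality abbreviates two atoms.

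The \emph{defect} of an atom is $\lambda(z)$. It extends to formulas by reading $\wedge$ and $\forall$ as maxima, and $\vee$ and $\exists$ as minima. By induction and compactness, the defect is continuous in the free variables, and a formula is true exactly when its defect is at most $0$. Renaming bound variables and moving quantifiers to the front preserves the defect.

\paragraph{Long computations.}
Let $\Step(a,a')$ be a positive linear formula. Put $R_0=\Step$, and let $R_{j+1}(a,a')$ be
\[
\exists c\,\forall u\,\exists e\,\exists e'\ \Bigl[\bigl((2u\le1\wedge e=a\wedge e'=c)\vee(2u\ge1\wedge e=c\wedge e'=a')\bigr)\wedge R_j(e,e')\Bigr].
\]
This is equivalent to $\exists c\,[R_j(a,c)\wedge R_j(c,a')]$. So $R_j(a,a')$ says that a path of $2^j$ steps in $[0,1]$ leads from $a$ to $a'$. It contains one copy of $\Step$ and $O(j)$ further atoms.

\begin{lemma}\label{lem:linear}
Truth of positive linear sentences is $\AEXP$-hard.
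\end{lemma}

\begin{proof}[Proof sketch]
A real number encodes a Boolean function by its digits. Without negation, we cannot require an encoding to be valid. Instead we choose codes in which an invalid number can only hurt the side that chose it. An existential number has at most one reading at each position, and a universal number has at least one.
\end{proof}

\begin{proof}
We reduce from Fact~\ref{fact:so}. Replace each function variable $F$ by a real variable $z_F$ with the same quantifier. Regard a function of arity $\ell$ as defined on $\{0,\dots,2^\ell-1\}$. Associate with $F$ a step relation and two digit predicates:
\[
\begin{array}{l|c|c|c}
 & \Step^F(a,a') & D_0^F(a) & D_1^F(a)\\ \hline
F\text{ existential} & a'=3a\ \vee\ a'=3a-2 & 3a\le1 & 3a\ge2\\
F\text{ universal} & a'=2a\ \vee\ a'=2a-1 & 2a\le1 & 2a\ge1
\end{array}
\]
Say that digit $d$ is \emph{readable} from $z_F$ at position $t$ if some path of $t$ steps in $[0,1]$ leads from $z_F$ to a point satisfying $D_d^F$. We use three properties.
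\begin{enumerate}
\item[(a)] If $F$ is existential, at most one digit is readable at each position. Indeed, each point has at most one successor in $[0,1]$, and the digit predicates are disjoint.
\item[(b)] If $F$ is universal, at least one digit is readable at each position. Indeed, each point has a successor in $[0,1]$, and the digit predicates cover $[0,1]$.
\item[(c)] Every function $F$ has an \emph{exact code}: a number from which precisely the digit $F(t)$ is readable at each position $t<2^\ell$.
\end{enumerate}
For (c), take $\sum_{t<2^\ell}2F(t)3^{-t-1}$ in the existential case. In the universal case take $\sum_{t<2^\ell}F(t)2^{-t-1}+2^{-2^\ell}/3$. This number is not dyadic, so its path is unique and avoids $1/2$.

Let $R_j^F$ be the formula for $2^j$ steps of $\Step^F$. Replace each literal $F(c_0,\dots,c_{\ell-1})=d$ by
\begin{multline*}
\exists a_0\cdots\exists a_\ell\ \Bigl[a_0=z_F\ \wedge\ D_d^F(a_\ell)\ \wedge\\
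\bigwedge_{j<\ell}\Bigl(\bigl(D_0^{c_j}(z_{c_j})\wedge a_{j+1}=a_j\bigr)\vee\bigl(D_1^{c_j}(z_{c_j})\wedge R_j^F(a_j,a_{j+1})\bigr)\Bigr)\Bigr].
\end{multline*}
This formula holds exactly when there are digits $d_j$, readable from $z_{c_j}$ at position $0$, such that $d$ is readable from $z_F$ at position $\sum_j d_j2^j$. The result is a positive linear sentence of polynomial size.

Suppose that the second-order sentence is true. The existential side plays as follows. On receiving a universal number, it uses (b) to select a function all of whose values are readable. It then follows its winning strategy and answers with exact codes. In the end every value of every selected function is readable, so every true literal has a true translation. The matrix uses only $\wedge$ and $\vee$, so its translation is true.

Suppose that the second-order sentence is false. On receiving an existential number, the universal side uses (a) to select a function that agrees with all readable digits. It follows its winning strategy and answers with exact codes. In the end every readable digit is a value of the selected function, so every literal with a true translation is true. The matrix is false, and hence so is its translation.
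\end{proof}

\begin{lemma}\label{lem:game}
From a positive linear sentence with defect $\nu$, one can construct in polynomial time a turn-based reachability game with blind two-action agents and the following property. If all agents are memoryless and agent $1$ plays \emph{go} with probability $\eps$, then
\[
V_2=\frac1{1+\eps^{\nu}}\quad\text{for }0<\eps\le1,\qquad V_2=0\quad\text{for }\eps=0 .
\]
So the value is $1$ if the sentence is false, and $1/2$ if it is true. The numbers of states and agents are linear in the number of atoms and quantifiers.
\end{lemma}

\begin{proof}
Put the sentence in prenex form. After agent $1$ comes one agent for each variable $z_i$, in the order of the quantifiers. It maximizes if $z_i$ is universal and minimizes otherwise, and it controls the test $E_i$ of Example~\ref{ex}. Last comes one agent for each binary connective of the matrix. It maximizes for $\wedge$ and minimizes for $\vee$. Inactive agents are inserted to make the order alternate.

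The initial state loops until agent $1$ plays \emph{go}, which settles the case $\eps=0$. The play then descends the syntax tree of the matrix, and the agent of each connective chooses a child. At an atom with $\lambda(z)=a_*+\sum_ia_iz_i$, a race begins. Each negative coefficient contributes as many copies of the corresponding test ($E_*$ or $E_i$) to the first sequence as its absolute value. Each positive coefficient contributes to the second sequence in the same way.

If $\eps=1$, every race is won with probability $1/2$. Let $0<\eps<1$. The agent of $z_i$ chooses an arbitrary $z_i\in[0,1]$, and $E_i$ passes with probability $\eps^{z_i}$ wherever it occurs. So the race of the atom $\lambda(z)\le0$ is won with probability $1/(1+\eps^{\lambda(z)})$. This is a continuous increasing function of $\lambda(z)$.

Once $z$ is fixed, the connective agents play on a finite tree with fixed payoffs at the leaves. Each side has deterministic choices that secure the backward-induction value against all choices of the other side. So their order of commitment is irrelevant, and they obtain $1/(1+\eps^{\mu(z)})$, where $\mu(z)$ is the defect of the matrix. Taking the suprema and infima over $z$ gives $1/(1+\eps^\nu)$.
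\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Proposition~\ref{prop:upper}. Lemma~\ref{lem:qbf} gives the lower bounds for $\Sigma_k^p$ and PSPACE, since an almost-sure winning game has value $1$. Lemmas~\ref{lem:linear} and~\ref{lem:game} give the lower bounds for $\AEXP$, which is closed under complement. Reachability of an absorbing target is both a parity and a limit-average objective.
\end{proof}

\subsection{Extensions}

\paragraph{Ranks and small probabilities.}
The first agent can still use a single rank policy, as in~\cite{ACSS24}. However, with many agents it may need extremely small probabilities.

\begin{corollary}\label{cor:rank}
Let $k$ be fixed and the memory bounds be given in unary. If $\val=1$, there are a support for agent $1$ and nonnegative integer ranks of polynomial bit length with the following property. If each move in the support is played with probability proportional to $\eps^{\mathrm{rank}}$, then $V_2\to1$ as $\eps\to0$.
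\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:float} with a suitable $b=O(C+kN)$. It gives a floating-point policy with $\logit V_2>C+2kN$. Round its positive weights down to powers of two, and call the resulting policy $x_1$. By Corollary~\ref{cor:lip}, $\logit V_2(x_1)>C$.

By \eqref{eq:trop}, the quantity $T_2(x_1)=\inf_{x_2}\sup_{x_3}\cdots T(x)$ is positive. The change of variables in the proof of Theorem~\ref{thm:gap} gives $T_2(x_1^{[t]})=t\,T_2(x_1)$. So $V_2(x_1^{[t]})\to1$ as $t\to\infty$. After a common scaling, the weights of $x_1$ are $2^{-\mathrm{rank}}$ with nonnegative ranks, and $x_1^{[t]}$ is the required policy for $\eps=2^{-t}$.
\end{proof}

\begin{corollary}\label{cor:patience}
For every $j$ there is a reachability game with $O(j)$ states and $O(j)$ blind memoryless two-action agents, whose value is $1$, and in which every policy $x_1$ with $V_2(x_1)\ge2/3$ has a positive entry of at most $2^{-2^{2^j}}$.
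\end{corollary}

\begin{proof}
Let $\Step(a,a')$ be $2a'=a$, and consider $\exists a\,\exists a'\,[a=1\wedge R_j(a,a')\wedge a'\le0]$. This sentence is false, so its defect $\nu$ is positive. The choice $a=1$, $a'=2^{-2^j}$ shows that $\nu\le2^{-2^j}$. In the game of Lemma~\ref{lem:game}, $V_2\ge2/3$ requires $0<\eps\le2^{-1/\nu}$.
\end{proof}

By Lemma~\ref{lem:float}, probabilities that are triply exponentially small in a polynomial of the input length always suffice for a constant error.

\paragraph{Memory that grows with the accuracy.}
Consider a POMDP with a reachability objective. Let $e(m)$ be the infimum of the probability of missing the target, over policies with memory $m$.

\begin{theorem}\label{thm:memory}
For every POMDP with a reachability objective and every $m$,
\[
e(m)=0\qquad\text{or}\qquad e(m)\ge\frac12\Bigl(\frac{p}{6|S|^2}\Bigr)^{2|S|m}.
\]
Hence the memory needed for failure probability at most $\eps$ is either bounded or $\Omega(\log(1/\eps))$. There are POMDPs for which it is $\Theta(\log(1/\eps))$. It is undecidable whether it is $O(\log(1/\eps))$, even for a blind agent.
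\end{theorem}

\begin{proof}
We first show that $2|S|+1$ moves per distribution suffice. Fix a policy. For a state $u$ of the induced chain, let $v(u)$ be the probability of reaching the target. Let $U$ consist of the target states and the states with $v=0$. Let $t(u)$ be the expected time to reach $U$, which is finite.

Fix a memory state and an observation. Associate with each move the expected next values of $v$ and of $t$, from each game state with that observation. This is a vector with at most $2|S|$ coordinates. By Carath\'eodory's theorem, we can replace the distribution by one that uses at most $2|S|+1$ moves from its support and has the same mean vector. Do this for all memory states and observations.

Outside $U$, the new chain still preserves $v$ in expectation and decreases $t$ by $1$ in expectation. So it reaches $U$ almost surely, and by optional stopping it reaches the target with probability at least $v$.

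The restriction to $2|S|+1$ moves is a condition on supports. Apply Theorem~\ref{thm:gap} with $k=1$, $N=|S|m$ and $g=2|S|+1$. Since $2g|S|\le6|S|^2$, the bound on $e(m)$ follows. If $e(m)=0$ for some $m$, the memory needed is bounded. Otherwise it is $\Omega(\log(1/\eps))$.

For the remaining claims we count the memory in a variant of the construction of Gimbert and Oualhadj~\cite{GO10}. Take a probabilistic automaton that accepts each word $w$ with probability $\alpha(w)$. It is undecidable whether $\alpha(w)>1/2$ for some $w$~\cite{Paz71,GO10}. The POMDP has two copies of the automaton, an idle initial state, and $\top$ and $\bot$. Its blind agent plays letters, which move the current copy, and two further actions.
\begin{itemize}
\item The action \emph{next} restarts the first copy from an accepting state, and the second copy from a rejecting state. From the other states of the copies it leads to the idle state.
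\item The action \emph{end} leads from the first copy to $\top$ and from the second copy to $\bot$. From the idle state it starts a copy chosen by a fair coin. All other actions leave the idle state unchanged.
\end{itemize}
A round between two occurrences of \emph{end}, with completed words $w_1,\dots,w_r$, leads to $\top$ with probability $\frac12\prod_i\alpha(w_i)$. It leads to $\bot$ with probability $\frac12\prod_i(1-\alpha(w_i))$.

If $\alpha\le1/2$ everywhere, then $\bot$ is at least as likely as $\top$ in every round, and no policy wins with probability above $1/2$. If $\alpha(w)>1/2$, the agent repeats the round consisting of $r$ copies of $w$. This takes $r(|w|+1)+1$ memory states and fails with probability at most $((1-\alpha(w))/\alpha(w))^r$. Undecidability follows.

Finally, take the automaton whose first letter leads from a rejecting initial state to an accepting sink with probability $2/3$, and to a rejecting sink otherwise. Logarithmic memory suffices. Replacing $2/3$ by $1/2$ preserves all supports and makes the value at most $1/2$. By Theorem~\ref{thm:gap}, the original POMDP therefore has $e(m)>0$ for all $m$.
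\end{proof}

\paragraph{Reusing policies.}
Logics of strategies can evaluate the same policy in several plays. An \emph{atom} is the parity or limit-average payoff of a profile in which each agent is assigned a policy variable or an explicit rational policy. Agents with the same actions, observations and memory bound may share a variable. An \emph{expression} is a sequence of blocks of suprema and infima over policy variables, followed by a term built from atoms with $\min$, $\max$, $+$ and $-$.

\begin{corollary}\label{cor:formulas}
Let the memory bounds be given in unary. Approximating an expression is in $\AEXP$. It is in $\Sigma_r^p$ if the number of agents is fixed and there is a fixed number $r$ of blocks, beginning with suprema. It is $\AEXP$-hard for memoryless policies on one fixed, fully observable game with three states and twelve agents.
\end{corollary}

\begin{proof}
The upper bound used three properties of $f$, and a term with $s$ atoms has all of them. The additive bound of Corollary~\ref{cor:lip} is multiplied by $s$. For fixed supports, the term equals one of finitely many signed sums of atoms, selected by comparing such sums. So its comparison with a rational is a Boolean combination of polynomial inequalities of degree $O(skN)$. The term is evaluated by applying Lemma~\ref{lem:eval} to each atom. The proofs of Lemma~\ref{lem:float} and of the approximation bound in Proposition~\ref{prop:upper} now apply, with blocks in place of agents.

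For hardness, the game has states $s_0$, $\top$ and $\bot$, and the last two are absorbing. At $s_0$, six pairs of agents simultaneously play $0$ or $1$. A pair passes if its first agent plays $0$ or its second agent plays $1$. A fair coin selects the first or the last three pairs. If all selected pairs pass, the play moves to $\top$ or to $\bot$, respectively. Otherwise it stays at $s_0$.

Identify a policy with its probability of playing $1$ at $s_0$. A pair assigned $(y_i,\eps)$ simulates the test $E_i$, and a pair assigned $(1,\eps)$ simulates $E_*$. The pair $(0,0)$ always passes, and $(1,0)$ never does. Each sequence in Lemma~\ref{lem:game} has at most three tests, so each race is an atom. The race of $E_*$ against a test that never passes is an atom equal to $1$ for $\eps>0$ and to $0$ for $\eps=0$.

Replace $\wedge$ by $\max$ and $\vee$ by $\min$ in the matrix, and take the minimum with this last atom. Quantify $\eps$ and the $y_i$ as in Lemma~\ref{lem:game}. The expression equals $1$ if the positive linear sentence is false, and $1/2$ if it is true.
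\end{proof}

For example, let agent $i$ have its own payoff $f_i$. The expression
\[
\sup_x\,\inf_{x'}\,\min_i\bigl(f_i(x)-f_i(x_i',x_{-i})\bigr)
\]
measures how close a profile can come to an equilibrium against deviations that respect the memory bounds. For a fixed number of agents, its approximation is in $\Sigma_2^p$.

\section{Conclusion and Future Work}

Under memory bounds, limit-sure winning and approximation have the same complexity as linear real arithmetic, at every level of alternation and in the unbounded case. The NP-completeness for POMDPs is the first level of this classification. The gap theorem also shows that in a POMDP with a reachability objective, memory that grows more slowly than $\log(1/\eps)$ is no better than constant memory.

Several questions remain. Our lower bounds use memoryless agents, and we have not proved them for each fixed memory size above one. We also leave open the exact complexity for a fixed number of agents whose memory bounds are written in binary. Finally, the function $T$ in the proof of Theorem~\ref{thm:gap} is piecewise linear in the logarithms of the entries. It would be useful to find compact encodings of it for solvers of quantified linear arithmetic.

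\end{document}
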